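# When is L¹ data fitting the log-likelihood of an additive noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov–Phillips regularization with an $L^1$ data fitting term is commonly interpreted as maximum a posteriori (MAP) estimation under Laplacian noise. For infinite-dimensional data, this has been justified for weighted $\ell^1$-norms of basis coefficients. We determine when it extends to the $L^1$-norm of a function. Given a linear space $Z\subseteq L^1$ of signals, we show that an additive, function-valued noise whose negative log-likelihood on $Z$ is the $L^1$ discrepancy exists if and only if $Z$ satisfies a weighted Nikolskii inequality. The least weight $w$ in this inequality governs the size of the noise: every such noise has root mean square at least $w(x)$ at almost every point, and we construct one with root mean square at most $1.88\,w(x)$. The construction rests on a dimension-free covariance bound for subspaces of $L^1$. For deconvolution on $\mathbb R^d$, the noise exists precisely when the Fourier transform of the kernel vanishes outside a set of finite measure. For the solutions of a real constant-coefficient differential equation on a bounded domain, it exists precisely when the equation is hypoelliptic. For the backward heat equation, it does not exist if the temperature is measured at one time, but does exist if it is measured over any time interval.

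## 1 Introduction

Data with outliers are often processed by minimizing a functional of the form
$$
\frac1b\|y-F(u)\|_{L^1}+\frac12\|u\|_\Sigma^2 ,
$$
see [4, 7, 10]. For finitely many data points, this is MAP estimation with a Gaussian prior and independent Laplacian errors. One would like an interpretation that does not depend on the resolution of the measurement. For $L^2$ data fitting, Gaussian white noise provides one.

Kretschmann [11] proved that posterior modes, defined by small ball probabilities, are the minimizers of the Tikhonov–Phillips functional, under assumptions that admit infinite-dimensional data. Motivated by $L^1$ data fitting, he applied this to noise with independent Laplacian coefficients in an orthonormal basis. Noise of this kind had also been studied by Lasanen [13]. Its negative log-likelihood is a weighted $\ell^1$ discrepancy of the coefficients. This is not the discrepancy used in [4, 7, 10], which integrates the pointwise residual over a domain.

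Lambley [12] extended the characterization of modes to separable Banach spaces and continuous potentials with a weaker lower bound. That result takes the likelihood as given, so it does not tell us whether any noise has the $L^1$ discrepancy as its negative log-likelihood. For priors, Lassas and Siltanen [14] showed that the Bayesian interpretation of total variation regularization degenerates under mesh refinement. We are not aware of a corresponding criterion for $L^1$ data fitting. As we will see, the answer depends on the range of the forward operator.

Our criterion uses a change of density that goes back to Lewis [16] for finite-dimensional subspaces of $L^1$. For matrices, the resulting Lewis weights and their one-sided version are established tools in numerical linear algebra [5, 9]. We also use the representation of the Laplace density as a Gaussian mixture [1], which has been applied to sections of $\ell^p$-balls in [3, 6]. The isotropic constants of subspaces of $L^1$ are known to be bounded [2, 17]. This concerns the determinant of the relevant covariance matrix, whereas our construction requires a bound on its largest eigenvalue.

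### 1.1 Contributions

We characterize the linear spaces $Z\subseteq L^1$ on which the $L^1$ discrepancy is the negative log-likelihood of an additive, function-valued noise (Theorem 2.5). We prove a pointwise lower bound on the size of every such noise and construct one that attains it up to the factor $1.88$. The main tool is Theorem 2.6: on a subspace of $L^1$ in Lewis position, the measure with density proportional to $e^{-\|\cdot\|_1}$ has covariance at most $9\pi/8$ times the identity, in every dimension.

For bounded linear forward operators, the same criterion decides whether some additive, function-valued noise that satisfies the likelihood assumptions of [11] turns $L^1$-regularized solutions into MAP estimates for all prior means in the Cameron–Martin space (Theorem 3.2). Sufficiency also holds for Lipschitz continuous nonlinear operators.

If $Z$ is dense in a nonatomic $L^1$ space, we prove a stronger obstruction. Every statistical model, additive or not, whose negative log-likelihood is a pointwise limit of $L^1$ discrepancies with a fixed weight $1/b$ carries no information about the signal (Theorem 3.3).

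Finally, we evaluate the criterion for deconvolution, for solution spaces of constant-coefficient differential equations, and for the backward heat equation considered in [11].

### 1.2 Organization of this paper

Section 2 contains the definitions, the main result and its proof. Section 3 draws the consequences for Bayesian inverse problems, and Section 4 treats the examples. Auxiliary proofs are given in Appendices A and B.

## 2 Noise with an L¹ log-likelihood

### 2.1 L¹-noise and Nikolskii weights

Let $m$ be a $\sigma$-finite Borel measure on a Borel set $\Omega\subseteq\mathbb R^d$. We write $L^1=L^1(\Omega,m;\mathbb R)$, and $L^0$ for the Polish space of real measurable functions with local convergence in measure. For a random element $\eta$ of $L^0$ we always use a jointly measurable version, so that $\eta(x)$ is a random variable.

As in [11], we subtract a term that depends only on the data, and define the *$L^1$ discrepancy* by
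$$
\Psi(z,y):=\int_\Omega\big(|y-z|-|y|\big)\,\mathrm dm,\qquad z\in L^1,\ y\in L^0 .
$$
The integrand is bounded by $|z|$ in absolute value. Hence $\Psi$ is finite and continuous in $y$. It is convex in $z$, and
$$
\Psi(0,y)=0,\qquad |\Psi(z,y)-\Psi(z',y)|\le\|z-z'\|_1. \tag{2.1}
$$

Let $Z\neq\{0\}$ be a linear subspace of $L^1$.

**Definition 2.1.** A random element $\eta$ of $L^0$ is an *$L^1$-noise for $Z$* if, for every $z\in Z$, the law of $\eta+z$ has the density $e^{-\Psi(z,\cdot)}$ with respect to the law of $\eta$. Equivalently,
$$
\mathbb E f(\eta+z)=\mathbb E\big[f(\eta)e^{-\Psi(z,\eta)}\big] \tag{2.2}
$$
for all $z\in Z$ and all bounded continuous $f\colon L^0\to\mathbb R$.

For $b>0$, the noise $b\eta$ has the negative log-likelihood $\Psi/b$ if and only if $\eta$ is an $L^1$-noise. Thus it suffices to study the noise level $b=1$.

**Definition 2.2.** For measurable $\sigma\colon\Omega\to(0,\infty)$, set $\|z\|_\sigma^2:=\int z^2/\sigma\,\mathrm dm$. We call $\sigma$ a *Nikolskii weight for $Z$* if
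$$
\|z/\sigma\|_\infty\le\|z\|_\sigma<\infty\quad\text{for all }z\in Z. \tag{2.3}
$$

If (2.3) holds with $C\|z\|_\sigma$ in place of $\|z\|_\sigma$, then $C^2\sigma$ is a Nikolskii weight. Since $\|z\|_\sigma^2\le\|z/\sigma\|_\infty\|z\|_1$, every Nikolskii weight satisfies
$$
\|z/\sigma\|_\infty\le\|z\|_\sigma\le\|z\|_1\quad\text{for all }z\in Z. \tag{2.4}
$$

By (2.1) and (2.4), neither definition changes when $Z$ is replaced by its closure in $L^1$. Moreover, if $(z_j)$ is dense in $Z$, the existence of either object only involves the set $\bigcup_j\{z_j\ne0\}$. In this section we therefore assume that this set is all of $\Omega$.

**Proposition 2.3.** *If $Z$ has a Nikolskii weight, then it has one, denoted by $w$, such that $w\le\sigma$ almost everywhere for every Nikolskii weight $\sigma$. There is a finite or infinite $\|\cdot\|_w$-orthonormal sequence $(e_k)$ in $Z$ whose span is $L^1$-dense in $Z$, and*
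$$
\sum_k e_k^2=w^2\quad\text{almost everywhere},\qquad\int_\Omega w\,\mathrm dm=\dim Z. \tag{2.5}
$$

The proof is in Appendix A. In finite dimension, (2.5) is the change of density of [16], so we call $w$ the *Lewis density* of $Z$.

**Example 2.4.** Let $\Omega=\mathbb N$, $m(\{k\})=(2/\lambda_k)^{1/2}$ and $Z=L^1$. Then $w(k)=(\lambda_k/2)^{1/2}$. The noise of [11], with independent Laplacian coordinates of variance $\lambda_k=2w(k)^2$, is an $L^1$-noise for $Z$.

### 2.2 Main result

**Theorem 2.5.** *An $L^1$-noise for $Z$ exists if and only if $Z$ has a Nikolskii weight. In this case, the following holds for the Lewis density $w$.*

(i) *If $\eta$ is any $L^1$-noise for $Z$, then for almost every $x$, the random variable $\eta(x)$ has a continuous density bounded by $1/(2w(x))$, and*
$$\mathbb E\,\eta(x)^2\ge w(x)^2 .$$

(ii) *Let $\rho>0$ be measurable with $\int w^2\rho\,\mathrm dm<\infty$. There is a symmetric $L^1$-noise $\eta$ for $Z$, with values in the closure of $Z$ in the Hilbert space $L^2(\rho\,m)$, such that*
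$$\mathbb E\,\eta(x)^2\le\frac{9\pi}{8}\,w(x)^2\quad\text{for almost every }x .$$

Functions $\rho$ as in (ii) exist by $\sigma$-finiteness. Thus, whenever an $L^1$-noise exists, there is one with values in a separable Hilbert space, as in the setting of [11].

Part (i) is also a lower bound at finite resolution. It gives $\mathbb E|\eta(x)|\ge w(x)/2$, and hence
$$\mathbb E\|\eta\|_1\ge\tfrac12\dim Z .$$
For example, $w\equiv n$ for the functions that are constant on each of $n$ equal pixels of the unit cube. Every $L^1$-noise for this space satisfies $\mathbb P[|\eta(x)|\le t]\le t/n$, whatever its correlation structure.

### 2.3 Proof of the main result

The proof has three parts.

1. Given an $L^1$-noise, we differentiate (2.2) and obtain a Nikolskii weight from the density of $\eta(x)$ at zero. The same identity yields (i).
2. Given a Nikolskii weight, we bound the covariance of the measure with density proportional to $e^{-\|\cdot\|_1}$ on finite-dimensional subspaces of $Z$.
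3. The bound does not depend on the dimension, so these measures are tight. Their limit points satisfy (ii).

The second part is the following theorem.

**Theorem 2.6.** *Let $M$ be a $\sigma$-finite measure on $\Omega$, and let $a\colon\Omega\to\mathbb R^n$ be measurable with*
$$
|a|\le1,\qquad\int aa^{\mathsf T}\,\mathrm dM=I,\qquad\int|a|\,\mathrm dM<\infty .
$$
*Set $V(\xi):=\int|a\cdot\xi|\,\mathrm dM$. Then the covariance matrix $\Gamma$ of the probability measure on $\mathbb R^n$ with density proportional to $e^{-V}$ satisfies $\Gamma\le\frac{9\pi}8I$.*

*Proof.* We may discard the set where $a=0$. The function $V$ is a norm, so the measure is well defined, symmetric, and has all moments.

Let $\lambda(\mathrm ds):=(2\pi)^{-1/2}s^{-3/2}\,\mathrm ds$ on $(0,\infty)$. Then
$$
|t|=\int_0^\infty\big(1-e^{-st^2/2}\big)\,\lambda(\mathrm ds)\quad\text{for all }t\in\mathbb R .
$$
Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $M\otimes\lambda$, and set
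$$
A:=\sum_{(x,s)\in\Pi}s\,a(x)a(x)^{\mathsf T}.
$$
The sum converges almost surely, because $\int\min\{1,s|a|^2\}\,\lambda(\mathrm ds)$ is a constant multiple of $|a|$. The Laplace functional of $\Pi$ gives
$$
\mathbb E\,e^{-\xi\cdot A\xi/2}=e^{-V(\xi)} .
$$
Integrating over $\xi$ shows that $\mathbb E(\det A)^{-1/2}<\infty$. In particular, $A$ is almost surely invertible. Define the tilted expectation
$$
\widehat{\mathbb E}[H]:=\frac{\mathbb E[H(\det A)^{-1/2}]}{\mathbb E(\det A)^{-1/2}} .
$$
Gaussian integration yields $\Gamma=\widehat{\mathbb E}A^{-1}$.

Let $\Lambda^2$, with $\Lambda>0$, be the largest eigenvalue of $\Gamma$, and let $\ell$ be a corresponding unit eigenvector. Writing $A^{-1}=A^{-1}AA^{-1}$, we have
$$
\Lambda^2=\widehat{\mathbb E}\sum_{(x,s)\in\Pi}s\,\big(a(x)\cdot A^{-1}\ell\big)^2. \tag{2.6}
$$
We evaluate this with the Mecke formula [15, Thm. 4.1], which states that
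$$
\mathbb E\sum_{p\in\Pi}H(p,\Pi)=\int\mathbb E\,H(p,\Pi+\delta_p)\,(M\otimes\lambda)(\mathrm dp)
$$
for measurable $H\ge0$. Put $q(x):=a(x)\cdot A^{-1}a(x)>0$. Adding the point $(x,s)$ to $\Pi$ multiplies $\det A$ by $1+sq(x)$. By the Sherman–Morrison formula, it divides $a(x)\cdot A^{-1}\ell$ by the same factor. Hence (2.6) becomes
$$
\Lambda^2=\widehat{\mathbb E}\int_\Omega\int_0^\infty\frac{s\,(a\cdot A^{-1}\ell)^2}{(1+sq)^{5/2}}\,\lambda(\mathrm ds)\,\mathrm dM
=c\;\widehat{\mathbb E}\int_\Omega\frac{(a\cdot A^{-1}\ell)^2}{\sqrt q}\,\mathrm dM, \tag{2.7}
$$
where
$$
c=\frac1{\sqrt{2\pi}}\int_0^\infty s^{-1/2}(1+s)^{-5/2}\,\mathrm ds=\frac{4}{3\sqrt{2\pi}} .
$$

Since $|a|\le1$, Jensen's inequality gives $\widehat{\mathbb E}\sqrt q\le(a\cdot\Gamma a)^{1/2}\le\Lambda$. Using $\int aa^{\mathsf T}\mathrm dM=I$, the Cauchy–Schwarz inequality and (2.7), we obtain
$$
\begin{aligned}
\Lambda^4&=\Big(\widehat{\mathbb E}\int(a\cdot A^{-1}\ell)(a\cdot\ell)\,\mathrm dM\Big)^2\\
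&\le\Big(\widehat{\mathbb E}\int\frac{(a\cdot A^{-1}\ell)^2}{\sqrt q}\,\mathrm dM\Big)\Big(\int(a\cdot\ell)^2\,\widehat{\mathbb E}\sqrt q\;\mathrm dM\Big)
\le\frac{\Lambda^2}{c}\,\Lambda .
\end{aligned}
$$
Therefore $\Lambda^2\le c^{-2}=9\pi/8$. ∎

*Proof of Theorem 2.5.* **Necessity.** Let $\eta$ be an $L^1$-noise and fix $z\in Z$. Apply (2.2) to $tz$ and to $f(y)=\int_U\varphi(y)\,\mathrm dm$, where $m(U)<\infty$ and $\varphi$ is bounded and continuous. Since $U$ is arbitrary, Fubini's theorem gives
$$
\mathbb E\,\varphi\big(\eta(x)+tz(x)\big)=\mathbb E\big[\varphi(\eta(x))\,e^{-\Psi(tz,\eta)}\big] \tag{2.8}
$$
for almost every $x$. We first use this for rational $t$ and for sines and cosines of rational frequency. By continuity and uniqueness of the Fourier transform, (2.8) then holds for all real $t$ and all bounded Borel $\varphi$, outside a null set that depends only on $z$.

Consider such an $x$ with $z(x)\ne0$, and set $L:=\|z\|_1/|z(x)|$. By (2.8) and (2.1), the probability densities
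$$
p^\varepsilon(r):=\frac1{2\varepsilon}\mathbb P\big[|\eta(x)-r|<\varepsilon\big]
$$
satisfy $p^\varepsilon(r+s)\le e^{L|s|}p^\varepsilon(r)$ for all $r,s$. They are therefore bounded by $L/2$ and equicontinuous. By the Arzelà–Ascoli theorem, $\eta(x)$ has a density $p_x$ that satisfies the same inequality. Thus $p_x$ is continuous and strictly positive. Letting $z$ run through a dense sequence, we obtain this for almost every $x\in\Omega$.

In particular, almost surely $\eta\ne0$ almost everywhere. By dominated convergence,
$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}e^{-\Psi(tz,\eta)}=S(z):=\int_\Omega\operatorname{sgn}(\eta)\,z\,\mathrm dm\quad\text{almost surely}.
$$
The difference quotients are uniformly bounded for $|t|\le1$ by (2.1). We may therefore differentiate (2.8) with $\varphi=\operatorname{sgn}(\cdot-r)$. For almost every $x$ and all $r\in\mathbb R$, this gives
$$
2p_x(r)\,z(x)=\mathbb E\big[\operatorname{sgn}(\eta(x)-r)\,S(z)\big]. \tag{2.9}
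$$

Set $\sigma(x):=1/(2p_x(0))$. This function is measurable, since $p_x(0)=\lim_{\varepsilon\to0}p^\varepsilon(0)$. Multiplying (2.9) for $r=0$ by $z(x)$ and integrating yields
$$
\|z\|_\sigma^2=\mathbb E\,S(z)^2\le\|z\|_1^2 .
$$
By (2.9), also $|z|/\sigma\le(\mathbb E\,S(z)^2)^{1/2}=\|z\|_\sigma$ almost everywhere. So $\sigma$ is a Nikolskii weight.

**Ad (i).** Since $w\le\sigma$, we have
$$
\mathbb E\,S(z)^2=\|z\|_\sigma^2\le\|z\|_w^2\quad\text{for all }z\in Z. \tag{2.10}
$$
Hence (2.9) gives $2p_x(r)|z(x)|\le\|z\|_w$. For almost every $x$, this holds simultaneously for all finite rational combinations $z$ of the $e_k$. By (2.5), the supremum of $|z(x)|/\|z\|_w$ over the nonzero ones equals $w(x)$. Thus $2p_x(r)w(x)\le1$.

If $\mathbb E\,\eta(x)^2<\infty$, then (2.8) extends to $\varphi(r)=r$ by truncation. Differentiation gives $z(x)=\mathbb E[\eta(x)S(z)]$, so that $z(x)^2\le\|z\|_w^2\,\mathbb E\,\eta(x)^2$ by (2.10). Taking the same supremum proves $w(x)^2\le\mathbb E\,\eta(x)^2$.

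**Sufficiency and (ii).** Suppose that $Z$ has a Nikolskii weight, and take $w$ and $(e_k)$ from Proposition 2.3. Let $Z_n:=\operatorname{span}\{e_1,\dots,e_n\}$ and
$$
\eta_n:=\sum_{k\le n}\xi_k^{(n)}e_k,
$$
where $\xi^{(n)}$ has a density on $\mathbb R^n$ proportional to $\exp(-\|\sum_{k\le n}\xi_ke_k\|_1)$. Translation invariance of Lebesgue measure shows that $\eta_n$ satisfies (2.2) for all $z\in Z_n$.

Set $M:=w\,m$ and $a:=(e_1,\dots,e_n)^{\mathsf T}/w$. By Proposition 2.3, the assumptions of Theorem 2.6 hold, and $V(\xi)=\|\sum_{k\le n}\xi_ke_k\|_1$. With $\kappa:=9\pi/8$, it follows that
$$
\mathbb E\Big(\sum_{N<k\le n}\xi_k^{(n)}e_k(x)\Big)^2\le\kappa\sum_{k>N}e_k(x)^2\quad\text{for all }N\ge0. \tag{2.11}
$$
If $\dim Z=n$ is finite, $\eta_n$ is the required noise.

Otherwise, let $Y:=L^2(\rho\,m)$. It contains $Z$ by (2.4) and embeds continuously in $L^0$. By (2.11), (2.5) and dominated convergence,
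$$
\sup_n\mathbb E\Big\|\sum_{N<k\le n}\xi_k^{(n)}e_k\Big\|_Y^2\le\kappa\int\sum_{k>N}e_k^2\,\rho\,\mathrm dm\longrightarrow0\quad\text{as }N\to\infty. \tag{2.12}
$$
Each coefficient has second moment at most $\kappa$. Together with (2.12), this shows that the laws of the $\eta_n$ are tight on $Y$. A subsequence converges in law to a symmetric random element $\eta$ of the closure of $Z$ in $Y$.

The maps $y\mapsto f(y+z)$ and $y\mapsto f(y)e^{-\Psi(z,y)}$ are bounded and continuous on $Y$. So $\eta$ satisfies (2.2) for all $z\in\bigcup_nZ_n$, and by density for all $z\in Z$. Finally, for every measurable $U\subseteq\Omega$, we have along the subsequence
$$
\mathbb E\int_U\eta^2\rho\,\mathrm dm\le\liminf_n\mathbb E\int_U\eta_n^2\rho\,\mathrm dm\le\kappa\int_Uw^2\rho\,\mathrm dm .
$$
Hence $\mathbb E\,\eta(x)^2\le\kappa w(x)^2$ almost everywhere. ∎

**Remark 2.7.** Let $\dim Z=n$ and $z=\sum_kc_ke_k$. Integration by parts gives $|c|^2=\mathbb E[(c\cdot\xi^{(n)})S(z)]$. By (2.10) and Theorem 2.6,
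$$I\le\operatorname{Cov}(\xi^{(n)})\le\tfrac{9\pi}8I .$$
In geometric terms, the Lewis position of every finite-dimensional subspace of $L^1$ is isotropic up to a universal factor.

## 3 Bayesian inverse problems

Let $X$ be a separable Hilbert space and $\Sigma$ an injective covariance operator on $X$. Equip $E:=\mathcal R(\Sigma^{1/2})$ with the norm $\|u\|_\Sigma:=\|\Sigma^{-1/2}u\|_X$. A point $\hat u$ is a *(strong) mode* of a probability measure $\mu$ on $X$ if
$$
\frac{\mu(B_\varepsilon(\hat u))}{\sup_{u\in X}\mu(B_\varepsilon(u))}\to1\quad\text{as }\varepsilon\to0 .
$$
We call $\Phi\colon X\to\mathbb R$ *regular* if it is Lipschitz continuous on bounded sets and $\Phi(u)\ge\Phi(0)-L\|u\|_X$ for some $L\ge0$ and all $u$.

We use the main theorem of [11] in the following form.

> If $\Phi$ is regular and $u_0\in E$, then the probability measure with density proportional to $e^{-\Phi}$ with respect to $\mathcal N(u_0,\Sigma)$ has a mode. Its modes are exactly the minimizers of $\Phi+\frac12\|\cdot-u_0\|_\Sigma^2$ on $E$.

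It is stated in [11] for $u_0=0$. The general case follows by translation, since $\Phi(u_0+\cdot)$ is again regular.

### 3.1 Maximum a posteriori estimates

Fix $b>0$ and $F\colon X\to L^1$. We consider data $y=F(u)+\zeta$, where $\zeta$ is a random element of $L^0$ with law $\nu$, independent of $u$. The Tikhonov–Phillips functional with $L^1$ data fitting and initial guess $u_0\in E$ is
$$
T_{y,u_0}(u):=\frac1b\Psi(F(u),y)+\frac12\|u-u_0\|_\Sigma^2,\qquad u\in E .
$$

**Definition 3.1.** The noise $\zeta$ *explains $L^1$ data fitting for $F$* if the following two conditions hold.

(a) For each $u\in X$, the law of $F(u)+\zeta$ has a density $e^{-\Phi(u,\cdot)}$ with respect to $\nu$, where $\Phi$ is jointly measurable and $\Phi(\cdot,y)$ is regular for $\nu$-almost every $y$.

(b) For $\nu$-almost every $y$ and all $u_0\in E$, the modes of the posterior distribution with prior $\mathcal N(u_0,\Sigma)$ and likelihood $e^{-\Phi(\cdot,y)}$ are the minimizers of $T_{y,u_0}$.

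Condition (b) only asks that the estimates agree. It does not prescribe the likelihood.

**Theorem 3.2.**

(i) *If $F\colon X\to L^1$ is Lipschitz continuous and the span of its range has a Nikolskii weight, then some noise explains $L^1$ data fitting for $F$.*

(ii) *If $F$ is bounded and linear and some noise explains $L^1$ data fitting for $F$, then the range of $F$ has a Nikolskii weight.*

*Proof.* Ad (i): Take $\zeta=b\eta$ with $\eta$ from Theorem 2.5. Then $\Phi(u,y)=\Psi(F(u),y)/b$ is jointly continuous. By (2.1), it is Lipschitz continuous in $u$, hence regular. The theorem of [11] gives (b) for every $y$.

Ad (ii): Fix $y$ for which $\Phi:=\Phi(\cdot,y)$ is regular and (b) holds. The function $G(u):=\Psi(Fu,y)/b$ is convex and continuous on the Hilbert space $E$. Let $u\in E$, and let $g\in E$ be a subgradient of $G$ at $u$.

Then $u$ minimizes $T_{y,u+g}$. By (b), it is a posterior mode for the prior mean $u+g$. By [11], it therefore minimizes $\Phi+\frac12\|\cdot-u-g\|_\Sigma^2$. For all $h\in E$, this gives
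$$
\Phi(u+h)-\Phi(u)\ge(g,h)_\Sigma-\tfrac12\|h\|_\Sigma^2\ge G(u)-G(u-h)-\tfrac12\|h\|_\Sigma^2 .
$$
Given $v,v'\in E$, set $h=(v'-v)/N$ and sum over $u=v+jh$ for $0\le j<N$. We obtain
$$
\Phi(v')-\Phi(v)\ge G(v'-h)-G(v-h)-\frac{\|v'-v\|_\Sigma^2}{2N}.
$$
Letting $N\to\infty$ and exchanging $v$ and $v'$ shows that $\Phi-G$ is constant on $E$. By continuity, it is constant on $X$.

Since $F0=0$, we have $\Phi(0,y)=0=G(0)$ for $\nu$-almost every $y$. Thus $\Phi(u,y)=\Psi(Fu,y)/b$, and $\zeta/b$ is an $L^1$-noise for the range of $F$. Theorem 2.5 completes the proof. ∎

### 3.2 Operators with dense range

Gaussian white noise is not a function. Its negative log-likelihood arises as a limit of discrepancies $\frac12(\|y_j-z\|_2^2-\|y_j\|_2^2)$ in which the $y_j$ diverge as functions. One might hope for a similar generalized noise in the $L^1$ case, or for a model that is not additive. For dense ranges, the next theorem excludes both.

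**Theorem 3.3.** *Let $m$ be nonatomic, let $Z$ be dense in $L^1$, and let $b>0$. Let $(P_z)_{z\in Z}$ be probability measures on an arbitrary measurable space with $\mathrm dP_z/\mathrm dP_0=e^{-h(z,\cdot)}$. Suppose that for $P_0$-almost every $\omega$ there are $y_j\in L^0$ such that*
$$
h(z,\omega)=\lim_{j\to\infty}\frac1b\Psi(z,y_j)\quad\text{for all }z\in Z .
$$
*Then $P_z=P_0$ for all $z\in Z$.*

*Proof.* We write $\mathbb E$ for expectation under $P_0$ and suppress $\omega$. By (2.1), the limit $h(z)$ exists for all $z\in L^1$ and is Lipschitz continuous with constant $1/b$. Density and dominated convergence give $\mathbb E\,e^{-h(z)}=1$ for all $z\in L^1$. Like $\Psi(\cdot,y_j)$, the function $h$ is additive over functions with disjoint supports.

Fix $z$, and partition $\Omega$ into sets $U_1,\dots,U_n$ with $\int_{U_i}|z|\,\mathrm dm=\|z\|_1/n$. Set $h_i:=h(z\mathbf 1_{U_i})$, so that $|h_i|\le\|z\|_1/(bn)$. For every $J\subseteq\{1,\dots,n\}$, we have $\mathbb E\exp(-\sum_{i\in J}h_i)=1$. Averaging over $J$ yields
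$$
1=\mathbb E\prod_{i=1}^n\frac{1+e^{-h_i}}2=\mathbb E\Big[e^{-h(z)/2}\prod_{i=1}^n\cosh\frac{h_i}2\Big]\le\exp\Big(\frac{\|z\|_1^2}{8b^2n}\Big)\,\mathbb E\,e^{-h(z)/2}.
$$
Letting $n\to\infty$, we find $\mathbb E\,e^{-h(z)/2}\ge1$. Hence
$$\mathbb E\big(e^{-h(z)/2}-1\big)^2=2-2\,\mathbb E\,e^{-h(z)/2}\le0,$$
so $h(z)=0$ almost surely. ∎

For every $y\in L^0$, we have $\Psi(tz,y)/t\to\|z\|_1$ as $t\to\infty$. In the situation of Theorem 3.3, no model with data in $L^0$ can therefore have the negative log-likelihood $\Psi/b$. In particular, there is no $L^1$-noise for $Z$.

### 3.3 Impulsive components

The noise constructed in Theorem 2.5 lies in a closure of $Z$ and may be smooth. An impulsive component with any prescribed law on $L^1$ can be included without changing the likelihood.

**Proposition 3.4.** *Let $\eta$ be an $L^1$-noise for $Z$, and let $\gamma$ be a Borel probability measure on $L^1$. Then there is an $L^1$-noise for $Z$ of the form $g+\eta'$, where $g\sim\gamma$ and the conditional law of $\eta'$, given $g$, is equivalent to the law of $\eta$.*

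*Proof.* Given $g$, let $\eta'$ have a density proportional to $e^{-\Psi(-g,\cdot)}$ with respect to the law of $\eta$. This function is bounded above and away from zero by (2.1). The definition of $\Psi$ gives
$$
\Psi(-g,\eta-z)+\Psi(z,\eta)=\Psi(z,g+\eta)+\Psi(-g,\eta).
$$
For fixed $g$, (2.2) therefore implies
$$
\mathbb E\big[f(g+\eta+z)\,e^{-\Psi(-g,\eta)}\big]=\mathbb E\big[f(g+\eta)\,e^{-\Psi(z,g+\eta)}e^{-\Psi(-g,\eta)}\big].
$$
After normalization, this is (2.2) for $g+\eta'$ conditionally on $g$. Integration with respect to $\gamma$ proves the claim. ∎

## 4 Ill-posed linear problems

In this section, $m$ is Lebesgue measure.

### 4.1 Deconvolution

Let $k\in L^1(\mathbb R^d)$ be nonzero, and write $\hat k(\xi)=\int k(x)e^{-2\pi i\xi\cdot x}\,\mathrm dx$. Set
$$Z_k:=\{k*f:f\in L^1(\mathbb R^d)\},\qquad\Xi:=\{\hat k\ne0\}.$$
Convolution with $k$ on any Hilbert space that is densely embedded in $L^1(\mathbb R^d)$ has a range with the same closure as $Z_k$.

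**Theorem 4.1.** *An $L^1$-noise for $Z_k$ exists if and only if $\Xi$ has finite measure. In this case, the Lewis density is the constant $m(\Xi)$.*

*Proof.* Suppose that $m(\Xi)<\infty$. For $z\in Z_k$, the transform $\hat z$ is bounded and vanishes outside $\Xi$. Hence
$$\|z\|_\infty^2\le\|\hat z\|_1^2\le m(\Xi)\|z\|_2^2<\infty,$$
so the constant $m(\Xi)$ is a Nikolskii weight.

Conversely, suppose that the Lewis density $w$ exists. Since $Z_k$ is translation invariant, all translates of $w$ are Nikolskii weights. Minimality implies that $w$ is almost everywhere constant. Thus $\|z\|_\infty^2\le w\|z\|_2^2$ on $Z_k$, and hence on its closure in $L^2$.

Let $U=-U$ be a compact subset of the open symmetric set $\Xi$. Choose real $f_j\in L^1\cap L^2$ with $\hat f_j\to\mathbf 1_U/\hat k$ in $L^2$. Then $k*f_j$ converges in $L^2$ to the continuous function $z$ with $\hat z=\mathbf 1_U$. Therefore $m(U)^2=z(0)^2\le w\,m(U)$. Exhausting $\Xi$ gives $m(\Xi)\le w$. The claim now follows from Theorem 2.5. ∎

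### 4.2 Interior measurements of solutions of differential equations

Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded. For a nonconstant real polynomial $P$, set
$$
Z_P:=\{z\in L^1(\Omega):P(\partial)z=0\text{ in the sense of distributions}\}.
$$
The operator $P(\partial)$ is *hypoelliptic* if all distributional solutions of $P(\partial)z=0$ are smooth.

Let $p(\theta):=P(i\theta)$. By Hörmander's theorem [8, Thms. 11.1.1 and 11.1.3], hypoellipticity is equivalent to each of the following conditions.

(H1) $|\operatorname{Im}\theta|\to\infty$ as $|\theta|\to\infty$ in the complex zero set of $p$.

(H2) There are $c,C>0$ such that, for all sufficiently large real $\xi$, we have $p(\xi)\neq0$ and $|\partial^\alpha p(\xi)/p(\xi)|\le C|\xi|^{-c|\alpha|}$ for all $\alpha$.

We need the following interior estimate. It follows from (H2) by the usual parametrix argument, which is carried out in Appendix B. Write $\delta(x):=\operatorname{dist}(x,\partial\Omega)$.

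**Lemma 4.2.** *If $P(\partial)$ is hypoelliptic, there are $C,N>0$ such that*
$$
|z(x)|\le C\delta(x)^{-N}\int_{B_{\delta(x)/2}(x)}|z|\,\mathrm dm\quad\text{for all }z\in Z_P,\ x\in\Omega .
$$

**Theorem 4.3.** *An $L^1$-noise for $Z_P$ exists if and only if $P(\partial)$ is hypoelliptic. In this case, it can be chosen to be almost surely a smooth solution of $P(\partial)\eta=0$ in $\Omega$.*

*Proof.* Suppose that $P(\partial)$ is hypoelliptic, and set $\sigma:=\delta^{-2N}$. For $z\in Z_P$, Lemma 4.2 shows that $z/\sigma$ is bounded, so $\|z\|_\sigma<\infty$. On $B:=B_{\delta(x)/2}(x)$ we have $\delta\ge\delta(x)/2$. The lemma and the Cauchy–Schwarz inequality give
$$
\frac{z(x)^2}{\sigma(x)^2}\le C^2m(\Omega)\,\delta(x)^{2N}\int_Bz^2\,\mathrm dm\le4^NC^2m(\Omega)\,\|z\|_\sigma^2 .
$$
So a constant multiple of $\sigma$ is a Nikolskii weight. Apply Theorem 2.5 (ii) with $\rho=\sigma^{-2}$. Convergence in $L^2(\rho\,m)$ implies convergence in the sense of distributions. The resulting noise therefore solves $P(\partial)\eta=0$ and is smooth.

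Now suppose that (H1) fails. Then $p$ has zeros $\alpha_j+i\beta_j$ with $|\alpha_j|\to\infty$ and $\beta_j\to\beta\in\mathbb R^d$. Since $P$ is real, the uniformly bounded functions
$$z_j(x):=e^{-\beta_j\cdot x}\cos(\alpha_j\cdot x)$$
belong to $Z_P$.

Assume that an $L^1$-noise exists. Let $w$ be the Lewis density, and set $\rho:=1/(1+w^2)$ and $Y:=L^2(\rho\,m)$. By the Riemann–Lebesgue lemma, $z_j\to0$ weakly in $Y$, while
$$
\|z_j\|_Y^2\to\frac12\int_\Omega e^{-2\beta\cdot x}\rho\,\mathrm dm>0. \tag{4.1}
$$
On the other hand, let $Q_n$ be the $\|\cdot\|_w$-orthogonal projection onto the span of $e_1,\dots,e_n$. By (2.4) and the Cauchy–Schwarz inequality,
$$
\|z-Q_nz\|_Y^2\le\|z\|_1^2\int\sum_{k>n}e_k^2\,\rho\,\mathrm dm\quad\text{for all }z\in Z_P .
$$
The integral tends to zero by (2.5). Hence $L^1$-bounded subsets of $Z_P$ are relatively compact in $Y$. The weakly null sequence $(z_j)$ must then converge to zero in norm, contradicting (4.1). ∎

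### 4.3 The backward heat equation

We return to the model problem of [11]. Let $D\subset\mathbb R^d$ be a bounded smooth domain, let $X=L^2(D)$, and let $\Delta$ be the Dirichlet Laplacian. For $T>1$, consider the bounded operators
$$
\begin{aligned}
K_1&\colon X\to L^1(D),&K_1u&:=e^{\Delta}u,\\
K_{1,T}&\colon X\to L^1((1,T)\times D),&(K_{1,T}u)(t,x)&:=(e^{t\Delta}u)(x).
\end{aligned}
$$

**Corollary 4.4.** *Let $b>0$ and let $\Sigma$ be any injective covariance operator on $X$. In the sense of Definition 3.1, no noise explains $L^1$ data fitting for $K_1$. For every $T>1$, some noise explains $L^1$ data fitting for $K_{1,T}$.*

*Proof.* The range of $K_1$ contains all Dirichlet eigenfunctions, so it is dense in $L^1(D)$. By Theorem 3.3 and the observation following it, this range has no $L^1$-noise. Theorems 2.5 and 3.2 (ii) give the first claim.

The range of $K_{1,T}$ consists of solutions of the heat equation, which is hypoelliptic. By Theorems 4.3 and 2.5, it has a Nikolskii weight. Theorem 3.2 (i) gives the second claim. ∎

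## Conclusion

For additive, function-valued noise, the Laplacian model of [11] extends from $\ell^1$ to $L^1$ exactly on the signal spaces that have a Nikolskii weight. Their Lewis density determines the smallest possible root mean square of the noise at almost every point, up to the factor $1.88$. Smoothing properties of the forward operator do not decide the question, since both operators in Corollary 4.4 are infinitely smoothing.

Two questions remain open. For models that are not additive, we have treated only dense signal spaces. Also, Example 2.4 and Theorem 2.6 place the best constant in the covariance bound between $2$ and $9\pi/8$, and we do not know whether independent Laplacian coordinates are extremal.

## Appendix A: Proofs of Section 2

*Proof of Proposition 2.3.* If $\sigma$ and $\sigma'$ are Nikolskii weights, so is $\tau:=\min\{\sigma,\sigma'\}$, because
$$
\|z/\tau\|_\infty\le\max\{\|z\|_\sigma,\|z\|_{\sigma'}\}\le\|z\|_\tau\le\|z\|_\sigma+\|z\|_{\sigma'} .
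$$
Let $m'$ be a finite measure equivalent to $m$. We can therefore choose a decreasing sequence $(\sigma_j)$ of Nikolskii weights along which $\int\arctan\sigma_j\,\mathrm dm'$ tends to its infimum over all Nikolskii weights. Set $w:=\lim_j\sigma_j$.

By (2.4), $|z|\le w\|z\|_1$ almost everywhere for each $z\in Z$. Our assumption on $\Omega$ then gives $w>0$ almost everywhere. Monotone convergence yields $\|z\|_w=\lim_j\|z\|_{\sigma_j}\le\|z\|_1$. Passing to the limit in $|z|\le\sigma_j\|z\|_{\sigma_j}$ shows that $w$ is a Nikolskii weight.

The weight $w$ attains the infimum. For any other Nikolskii weight $\sigma$, so does $\min\{w,\sigma\}$. Hence $w\le\sigma$ almost everywhere.

Apply the Gram–Schmidt procedure for $\|\cdot\|_w$ to an $L^1$-dense sequence in $Z$, and call the result $(e_k)$. Set $v:=(\sum_ke_k^2)^{1/2}$. Applying (2.3) to all finite rational combinations of the $e_k$ gives $v\le w$ almost everywhere.

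The Cauchy–Schwarz inequality gives $|z|\le v\|z\|_w$ on the span of the $e_k$. By (2.4), this extends to all of $Z$. In particular, $v>0$ almost everywhere, and
$$
\|z/v\|_\infty\le\|z\|_w\le\|z\|_v,\qquad\|z\|_v^2\le\|z\|_w\|z\|_1<\infty .
$$
Thus $v$ is a Nikolskii weight, and $v=w$ by minimality. Finally, $\int w\,\mathrm dm=\sum_k\int e_k^2/w\,\mathrm dm=\dim Z$. ∎

## Appendix B: Proofs of Section 4

*Proof of Lemma 4.2.* Here we use the Fourier transform with kernel $e^{-i\xi\cdot x}$. We may assume $c\le1$ in (H2).

Some derivative of $p$ is a nonzero constant, so (H2) shows that $1/p$ is bounded for large real $\xi$. The derivative $\partial^\beta(1/p)$ equals $1/p$ times a linear combination of products $\prod_i(\partial^{\beta_i}p/p)$ with $\sum_i\beta_i=\beta$. It is therefore $O(|\xi|^{-c|\beta|})$.

Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on a sufficiently large ball. Define $G$ and $R$ by $\hat G=(1-\chi)/p$ and $\hat R=\chi$. Then $R$ is bounded and $P(\partial)G+R$ is the Dirac measure at zero.

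For each $\alpha$, we have $\partial^\beta(\xi^\alpha\hat G)=O(|\xi|^{|\alpha|-c|\beta|})$. This function is integrable for all $\beta$ of a sufficiently large order $N_\alpha$. For these $\beta$, the distribution $x^\beta\partial^\alpha G$ is a bounded continuous function. Thus $G$ is smooth away from zero, and
$$
|\partial^\alpha G(x)|\le C_\alpha|x|^{-N_\alpha}\quad\text{for }x\ne0. \tag{B.1}
$$

Fix $x\in\Omega$ and write $r:=\delta(x)$. By scaling a fixed cutoff, choose $\varphi\in C_c^\infty(B_{r/2}(x))$ with $\varphi=1$ on $B_{r/4}(x)$ and $|\partial^\alpha\varphi|\le C_\alpha r^{-|\alpha|}$. Every $z\in Z_P$ is smooth, and the Leibniz rule gives a finite sum
$$
P(\partial)(\varphi z)=P(\partial)(\varphi z)-\varphi P(\partial)z=\sum_\alpha\partial^\alpha(\varphi_\alpha z).
$$
Each $\varphi_\alpha$ is a fixed linear combination of derivatives of $\varphi$ of positive order, so it vanishes on $B_{r/4}(x)$. We obtain
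$$
z(x)=\big(R*(\varphi z)\big)(x)+\sum_\alpha\big(\partial^\alpha G*(\varphi_\alpha z)\big)(x).
$$
In the sum, $\partial^\alpha G$ is evaluated only at points of norm at least $r/4$. The claim follows from (B.1), the bounds on the derivatives of $\varphi$, and $r\le\operatorname{diam}\Omega$. ∎
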